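\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{pro}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\M}{\mathbb M}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}

\title[Gromov--Hausdorff distance of random samples]{Sharp Asymptotics for the Gromov--Hausdorff Distance between a Closed Manifold and a Uniform Random Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\X_n$ consist of $n$ independent uniform points of a compact connected smooth Riemannian manifold $\M$ without boundary, of dimension $d\ge2$. Give both sets the geodesic distance of $\M$, and let $a=\omega_d/\Vol(\M)$, where $\omega_d$ is the volume of the unit ball. For the Hausdorff distance, $an\,d_H(\X_n,\M)^d-\ln n-(d-1)\ln\ln n$ is known to have a Gumbel limit. We prove that the Gromov--Hausdorff distance satisfies
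\[
\bigl|an\,d_{GH}(\X_n,\M)^d-\ln n\bigr|\le C(\M)
\]
with probability tending to one. The two distances are therefore asymptotically equivalent, which is false for general dense subsets. However, the iterated logarithm disappears, and there is no Gumbel limit on the usual scale.

We also obtain the leading constant, almost surely, for continuous positive densities, for the Euclidean distance of an embedding, and when $\M$ is replaced by a second independent sample or by a sufficiently fine maximal packing.
\end{abstract}

\maketitle

\noindent{\small{\bf 2020 Mathematics Subject Classification:} 60D05, 53C23, 60G70, 52A40, 52C17.}

\section{Introduction}

How close is a random sample to the space from which it is drawn? This question underlies the theory of random coverings \cite{Hall,Janson,Penrose} and the statistical study of persistence diagrams \cite{CGLM,Fasy}. Two distances are commonly used to make it precise, and we begin with their definitions.

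Write $|xy|$ for the distance between two points of a metric space. The Hausdorff distance $d_H(A,B)$ between compact subsets is the least $r$ such that each lies in the closed $r$-neighbourhood of the other. A \emph{correspondence} is a set $\mathcal R\subset A\times B$ that projects onto both factors. Its distortion, and the Gromov--Hausdorff distance \cite{BBI}, are
\[
\dis\mathcal R=\sup_{(x,p),(y,q)\in\mathcal R}\bigl||pq|-|xy|\bigr|,
\qquad d_{GH}(A,B)=\frac12\inf_{\mathcal R}\dis\mathcal R .
\]
One always has $d_{GH}\le d_H$. The Gromov--Hausdorff distance depends on a sample only through its matrix of mutual distances. It is the distance with respect to which Vietoris--Rips persistence diagrams are stable \cite{CSO}, and a standard way of comparing point clouds \cite{MS}.

Let $\X_n=\{X_1,\dots,X_n\}$ be a uniform sample of a closed connected smooth Riemannian manifold $\M$ of dimension $d$, and put $a=\omega_d/\Vol(\M)$. The Hausdorff distance is well understood. By a theorem of Janson \cite{Janson} (see also Hall \cite{Hall}),
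\begin{equation}\label{janson}
an\,d_H(\X_n,\M)^d-\ln n-(d-1)\ln\ln n
\end{equation}
converges to a law of Gumbel type. Boundaries are treated in \cite{Penrose,PY}.

In \cite{Lou}, Louhichi studies the largest distance from the centres of a maximal packing of $\M$ to the sample, and uses it to bound $d_H(\X_n,\M)$. That paper is our starting point, although we do not use its results. There, each centre is sent to its nearest sample point, and the cost is the longest displacement. Here the centres may be sent to any sample points, and only the change in their mutual distances is charged.

Much less is known about this second problem. The available upper bounds come from $d_{GH}\le d_H$, as in \cite{CGLM}. In the other direction, Adams, Frick, Majhi and McBride \cite{AFMM} proved by topological arguments that $d_{GH}(X,\M)\ge\frac12d_H(X,\M)$ for every sufficiently dense $X\subset\M$. They improved the factor $\frac12$ to a constant depending on dimension and curvature, equal at best to $\sqrt{(d+1)/(2d)}$, and showed that the two distances agree for dense subsets of the circle. Brahme and Ott \cite{BO} study the comparison for Euclidean submanifolds of positive reach. No bound valid for all dense subsets of all manifolds can beat $\sqrt{(d+1)/(2d)}$; see Section~\ref{examples}. To our knowledge, even the leading constant of $d_{GH}(\X_n,\M)$ was unknown for $d\ge2$.

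Our main result, Theorem~\ref{main}, states that for $d\ge2$ and the geodesic distance,
\[
\ln n-C\le an\,d_{GH}(\X_n,\M)^d\le\ln n+C
\]
with probability tending to one, where $C$ depends only on $\M$. Thus $d_{GH}/d_H\to1$. Yet $d_{GH}$ lies below the whole window in which $d_H$ fluctuates, and its own fluctuations on that scale are bounded. Theorem~\ref{first} gives the leading constant under weaker assumptions.

The reason for the missing term is as follows. Set $\tau=anr^d$. Two points displaced by about $r$ can change their distance by more than $2r$ only if they move in opposite directions along a common geodesic, to a precision of about $\tau^{-1/2}$. The space of geodesics has dimension $2d-2$, so at this precision there are about $\tau^{d-1}$ of them. We show that a correspondence can absorb that many holes of radius larger than $r$, and no more. The number of such holes has order $n\tau^{d-1}e^{-\tau}$, so the threshold is $\tau=\ln n+O(1)$.

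For the lower bound we enclose all possible displacement fields in few ``containers''. The word and the general strategy come from combinatorics \cite{KW,BMS}. Our containers are built by sup-convolution on the space of geodesics and counted with Bronshtein's theorem \cite{Bron}. Their volume is controlled by a classical stability estimate for Urysohn's inequality \cite{Groemer} and an inequality of Korn type. For the upper bound we repair the holes one at a time, and control the repairs by counting witness trees, in the spirit of Moser and Tardos \cite{MT}.

Section~\ref{notation} fixes the setting and lists the results that we quote. Our results are stated in Section~\ref{results}, illustrated in Section~\ref{examples}, and proved in Section~\ref{proofs}. The letters $K$ and $\kappa$ denote large and small positive constants, whose values may change at each occurrence. They never depend on $n$.

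\section{Notation and assumptions}\label{notation}

The following assumption is in force everywhere, except in the example of the circle.
\begin{enumerate}
\item[$(\mathcal M)$] $\M$ is a compact connected $C^\infty$ Riemannian manifold without boundary, of dimension $d\ge2$.
\end{enumerate}
Unless otherwise stated, $|xy|$ is the geodesic distance, and subsets of $\M$ carry its restriction. By the \emph{Euclidean distance} we mean the one induced by a smooth isometric embedding of $\M$ in some $\R^N$. Balls $B(x,r)$ are closed. A \emph{maximal $\eps$-packing} is a set of points, called centres, at mutual distances greater than $2\eps$, to which no point can be added. Every point of $\M$ is then within $2\eps$ of a centre. The distortion of a map is that of its graph.

Let $S\M$ be the unit tangent bundle, with the Sasaki distance $\dist$. For $\xi=(x,e)$, write $-\xi=(x,-e)$. The geodesic flow $\phi_t$ satisfies $\phi_t(-\xi)=-\phi_{-t}\xi$. Let $\sigma$ be the uniform probability on a unit sphere. Integrals over $S\M$ refer to the Liouville probability, which is invariant under $\phi_t$ and under $\xi\mapsto-\xi$. For a vector field $v$, put
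\[
\hat v(x,e)=\langle v(x),e\rangle .
\]
A smooth field $k$ is a Killing field if and only if $\hat k$ is invariant under the geodesic flow. Killing fields form a finite-dimensional space and generate isometries.

Fix $t_0>0$ such that $10t_0$ is less than the injectivity radius. Let $v$ be a bounded field and $f(x)=\exp_x(rv(x))$. If $x,y$ are the base points of $\xi,\phi_t\xi$, with $t_0\le t\le4t_0$, the first variation formula gives
\begin{equation}\label{variation}
|f(x)f(y)|-|xy|=r\bigl(\hat v(\phi_t\xi)-\hat v(\xi)\bigr)+O(r^2).
\end{equation}
In normal coordinates on a ball of radius $O(r)$, distances and volumes are Euclidean up to a factor $1+O(r^2)$. Let $P_{yx}$ denote parallel transport from $y$ to a nearby point $x$. For bounded $z,w$ and $y=\exp_x(rz)$,
\begin{equation}\label{normal}
r^{-1}\exp_x^{-1}\bigl(\exp_y(rw)\bigr)=z+P_{yx}w+O(r).
\end{equation}

Formula \eqref{variation} suggests the following linearized form of the condition $\dis f\le2r$.

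\begin{defi}\label{admissible}
A Borel vector field $v$ is \emph{$K_1$-admissible} if $|v|\le K_1$ everywhere and
\begin{equation}\label{adm}
|\hat v(\phi_t\xi)-\hat v(\xi)|\le2\qquad(\xi\in S\M,\ t_0\le|t|\le4t_0).
\end{equation}
\end{defi}

\begin{defi}
A \emph{container} is a bounded Borel function $F$ on $S\M$ that is continuous on each fibre. It defines convex sets and their volume radii by
\[
W_x(F)=\{w\in T_x\M:\langle w,e\rangle\le F(x,e)\text{ for all }e\in S_x\M\},
\]
\[
\varrho_x(F)=\bigl(\Vol W_x(F)/\omega_d\bigr)^{1/d}.
\]
\end{defi}

We quote two theorems. Part (i) of the first is due to Janson \cite{Janson}. Both parts are stated in \cite[Propositions 2.11 and 2.12]{PY}.

\begin{theo}\label{known}
Let $X_1,X_2,\dots$ be i.i.d.\ points of $\M$.
\begin{enumerate}
\item[(i)] If they are uniform, the distribution function of \eqref{janson} converges to $u\mapsto\exp(-c_de^{-u})$, for a constant $c_d>0$.
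\item[(ii)] If they have a continuous density with minimum $\rho_0>0$, then $\rho_0\omega_dn\,d_H(\X_n,\M)^d/\ln n\to1$ almost surely.
\end{enumerate}
\end{theo}

\begin{theo}[Bronshtein \cite{Bron}]\label{bron}
For $0<\eps<1$, the convex functions on $[-1,1]^m$ that are bounded by $A$ and $A$-Lipschitz can be covered by $\exp(K(m,A)\eps^{-m/2})$ balls of radius $\eps$ in the supremum norm.
\end{theo}

We also need Urysohn's inequality with a remainder, in the following form.

\begin{lem}\label{urysohn}
Let $g$ be a function on the unit sphere of $\R^d$, and let $\Lambda>0$. Suppose that $g+\Lambda$ is the support function of a convex body, and that $W=\{w:\langle w,e\rangle\le g(e)\text{ for all }e\}$ is nonempty. Write $g=\bar g+\langle b,\cdot\rangle+H$, where $H$ is orthogonal to the constant and linear functions. Then
\[
\bigl(\Vol W/\omega_d\bigr)^{1/d}\le\bar g-\frac1{4d(\bar g+\Lambda)}\int|\nabla H|^2\,d\sigma .
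\]
\end{lem}

\begin{proof}
Let $D$ be the body with support function $g+\Lambda$, and $B$ the unit ball. We use Alexandrov's inequality between quermassintegrals and the formula for the mixed volume $V(D,D,B,\dots,B)$; see \cite{Schneider,Groemer}. They give
\begin{align*}
\Bigl(\frac{\Vol D}{\omega_d}\Bigr)^{2/d}
&\le\frac{V(D,D,B,\dots,B)}{\omega_d}
=\int\Bigl((g+\Lambda)^2-\frac{|\nabla g|^2}{d-1}\Bigr)d\sigma\\
&\le(\bar g+\Lambda)^2-\frac1{2d}\int|\nabla H|^2d\sigma .
\end{align*}
In the last step the linear part contributes zero, and $\int H^2\le\frac1{2d}\int|\nabla H|^2$. Since $W+\Lambda B\subset D$, the Brunn--Minkowski inequality gives $(\Vol W/\omega_d)^{1/d}+\Lambda\le(\Vol D/\omega_d)^{1/d}$. Conclude with $\sqrt{x^2-y}\le x-y/(2x)$.
\end{proof}

\section{Results}\label{results}

Three statements prepare the main theorem. The first two are deterministic and lead to the lower bound. The first is an analogue for $\M$ of the Hyers--Ulam theorem \cite{HU}; we include a proof for completeness.

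\begin{lem}\label{rigid}
Give $\M$ its geodesic distance or a Euclidean distance. There is a constant $K_0$ such that every Borel map $f:\M\to\M$ is within uniform distance $K_0\dis f$ of an isometry of $\M$ for that distance.
\end{lem}

\begin{pro}\label{containers}
For every $K_1$ there is $K$ with the following property. For each $0<\eps<1$ there is a family $\mathcal F_\eps$ of at most $\exp(K\eps^{-(d-1)})$ containers, all bounded by $K$, such that:
\begin{enumerate}
\item[(a)] for each $F\in\mathcal F_\eps$, the mean of $\varrho_x(F)$ over $x\in\M$ is at most $1+2\eps$;
\item[(b)] for each $K_1$-admissible field $v$, some $F\in\mathcal F_\eps$ satisfies
\[
\langle P_{yx}v(y),e\rangle\le F(x,e)-\eps+K|xy|
\]
for all $(x,e)\in S\M$ and all $y$ with $|xy|\le1/K$.
\end{enumerate}
\end{pro}

The third statement leads to the upper bound. At the radius $r$ that it considers, the expected number of centres with no sample point within distance $r$ tends to infinity.

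\begin{pro}\label{packing}
There is a constant $C_1=C_1(\M)$ with the following property. Let $\eta$ be a homogeneous Poisson process on $\M$ with mean number of points $\lambda$. Define
\[
\tau=\ln\lambda+C_1,\qquad a\lambda r^d=\tau,\qquad h=r/\tau,
\]
and let $\mathcal P$ be a deterministic maximal $h$-packing of $\M$. With probability tending to one as $\lambda\to\infty$, there is a map $f:\mathcal P\to\eta$ such that $\dis f\le2r$ and $|cf(c)|\le3r/2$ for all $c\in\mathcal P$.
\end{pro}

\begin{theo}\label{main}
Assume $(\mathcal M)$, use the geodesic distance, and let $X_1,X_2,\dots$ be i.i.d.\ uniform points of $\M$. Put $a=\omega_d/\Vol(\M)$. There is a constant $C=C(\M)$ such that
\[
\lim_{n\to\infty}\PP\Bigl(\bigl|an\,d_{GH}(\X_n,\M)^d-\ln n\bigr|\le C\Bigr)=1 .
\]
Moreover, for all large $n$,
\[
\PP\bigl(an\,d_{GH}(\X_n,\M)^d<\ln n-C\bigr)\le\exp\bigl(-(\ln n)^{d-1}\bigr).
\]
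\end{theo}

\begin{coro}\label{ratio}
Under the assumptions of Theorem~\ref{main},
\[
\frac{d_{GH}(\X_n,\M)}{d_H(\X_n,\M)}=1-\frac{d-1}{d}\,\frac{\ln\ln n}{\ln n}+O_{\PP}\Bigl(\frac1{\ln n}\Bigr).
\]
There is no real sequence $(b_n)$ for which $an\,d_{GH}(\X_n,\M)^d-b_n$ converges to a law of Gumbel type.
\end{coro}

The leading constant can be obtained in greater generality.

\begin{theo}\label{first}
Assume $(\mathcal M)$, and use either the geodesic distance or a Euclidean distance. Let $X_1,X_2,\dots$ be i.i.d.\ with a continuous density whose minimum $\rho_0$ is positive, and put
\[
r_n=\Bigl(\frac{\ln n}{\rho_0\omega_dn}\Bigr)^{1/d}.
\]
Let $\Y_n\subset\M$ be deterministic nonempty closed sets such that $\limsup_n d_H(\Y_n,\M)/r_n\le1$. Then, almost surely,
\[
d_{GH}(\X_n,\Y_n)\sim d_H(\X_n,\Y_n)\sim r_n .
\]
The conclusion holds in particular when $\Y_n$ is $\M$, or a maximal $\eps_n$-packing with $\eps_n\le r_n/2$. It also holds when $\Y_n$ consists of the first $n$ points of an independent copy of the sequence $(X_i)$.
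\end{theo}

\noindent{\bf Remark.} We do not prove that $an\,d_{GH}(\X_n,\M)^d-\ln n$ converges, and $C$ is not explicit. Theorem~\ref{main} is proved only for the uniform law and the geodesic distance. We expect a different second term for a Euclidean distance, because long chords are in general not tangent to $\M$.

\section{Examples}\label{examples}

\subsection{The unit circle}
Here $d=1$ and $a=1/\pi$. For the arc-length distance, $d_{GH}(X,\mathbb S^1)=d_H(X,\mathbb S^1)$ as soon as $d_{GH}(X,\mathbb S^1)<\pi/6$ \cite{AFMM}. Thus $d_{GH}(\X_n,\mathbb S^1)$ is eventually half the largest spacing. By the classical law of that spacing, $n\,d_{GH}/\pi-\ln n$ has a Gumbel limit. Hence Theorem~\ref{main} fails for $d=1$.

\subsection{The sphere and the torus of revolution}
For the unit sphere $\mathbb S^2$ we have $a=1/4$. With the geodesic distance,
\begin{align*}
n\,d_{GH}(\X_n,\mathbb S^2)^2&=4\ln n+O_\PP(1),\\
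n\,d_H(\X_n,\mathbb S^2)^2&=4\ln n+4\ln\ln n+O_\PP(1).
\end{align*}
For the torus of revolution with radii $R_1>R_2$, the factor $4$ becomes $4\pi R_1R_2$. By Theorem~\ref{first}, the leading terms are unchanged for the distance of $\R^3$.

\subsection{A flat torus with one hole}
Let $\M=\R^d/\mathbb Z^d$, and let $X$ be the complement of an open ball of small radius $\eps$, so that $d_H(X,\M)=\eps$. Let $u_0,\dots,u_d$ be the vertices of a regular simplex of circumradius $\eps$. No translate of this simplex fits in the hole. Hence the pairs $(x,x+u_j)$ with $x+u_j\in X$ form a correspondence. Its distortion is at most the edge length, which gives
\[
d_{GH}(X,\M)\le\sqrt{\tfrac{d+1}{2d}}\;d_H(X,\M).
\]
So the limit $1$ in Corollary~\ref{ratio} cannot be read off the largest empty ball. It comes from the interaction between distant holes.

\section{Proofs}\label{proofs}

After rescaling, we may assume $\Vol(\M)=1$, so that $a=\omega_d$. Taking a Poisson number of terms of the sequence $(X_i)$ gives Poisson processes $\eta_\pm$ with mean numbers of points $\lambda_\pm=n\pm n^{2/3}$. By Chernoff's bound,
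\begin{equation}\label{poisson}
\PP(\eta_-\subset\X_n\subset\eta_+)\ge1-2e^{-\kappa n^{1/3}} .
\end{equation}
We also note that if $\Y\subset\M$ is closed and $d_{GH}(\X_n,\Y)<r$, then there is a Borel map $f:\Y\to\X_n$ with $\dis f\le2r$. To obtain it, take the closure of a suitable correspondence, and send each point to its partner of least index.

\subsection{Proof of Lemma \ref{rigid}}

We start with a compactness property, which also yields the inequality of Korn type needed later.

\begin{lem}\label{compact}
Let $\|\cdot\|$ be the $L^2$ norm or the supremum norm. Let $(v_j)$ be a bounded sequence of Borel vector fields with
\[
\sup_{2t_0\le t\le3t_0}\|\hat v_j-\hat v_j\circ\phi_t\|\to0 .
\]
Then a subsequence converges in norm to a Killing field. In particular, every $L^2$ field $b$ orthogonal to the Killing fields satisfies
\begin{equation}\label{korn}
\|b\|_2\le K\sup_{2t_0\le t\le3t_0}\|\hat b-\hat b\circ\phi_t\|_2 .
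\end{equation}
\end{lem}

\begin{proof}
Let $\chi$ be a smooth probability density supported in $(2t_0,3t_0)$, and set
\[
\mathcal Tv(x)=d\int\chi(t)\int_{S_x\M}\hat v(\phi_t(x,e))\,e\;\sigma(de)\,dt .
\]
Since $v(x)=d\int\hat v(x,e)\,e\,\sigma(de)$, the hypothesis gives $\|v_j-\mathcal Tv_j\|\to0$. Polar coordinates show that $\mathcal T$ has a smooth kernel, so it is compact for both norms. A subsequence therefore converges to a field $v=\mathcal Tv$, which is smooth. It satisfies $\hat v\circ\phi_t=\hat v$ for $t\in[2t_0,3t_0]$, hence for all $t$. Thus $v$ is a Killing field.

If \eqref{korn} failed, a sequence of unit fields orthogonal to the Killing fields would converge to a Killing field, which is impossible.
\end{proof}

Suppose that Lemma~\ref{rigid} fails. Then there are maps $f_j$, at uniform distance $\delta_j>0$ from the compact group of isometries, with $\dis f_j=o(\delta_j)$. In particular $\dis f_j\to0$. By the Arzel\`a--Ascoli argument, a subsequence converges uniformly to a distance-preserving map of $\M$ into itself, which is onto by compactness. So we may assume that $\delta_j\to0$. After composing with isometries, we may also assume that the identity is an isometry nearest to $f_j$.

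For the geodesic distance, write $f_j(x)=\exp_x(\delta_jv_j(x))$ with $|v_j|\le1$. By \eqref{variation} and Lemma~\ref{compact}, a subsequence of $(v_j)$ converges uniformly to a Killing field $k$. Then $f_j$ is within $o(\delta_j)$ of the flow of $k$ at time $\delta_j$. This contradicts the definition of $\delta_j$.

For a Euclidean distance, we may assume that $\M$ affinely spans $\R^N$. Choose affinely independent points $x_0,\dots,x_N$ of $\M$. By polarization,
\[
\langle f_j(x)-f_j(x_0),f_j(x_i)-f_j(x_0)\rangle=\langle x-x_0,x_i-x_0\rangle+o(\delta_j),
\]
uniformly in $x$ and $i$. So $f_j$ is within $o(\delta_j)$ of a rigid motion, which is within $O(\delta_j)$ of the identity. Along a subsequence, $(f_j-\mathrm{id})/\delta_j$ converges uniformly to an infinitesimal rigid motion $k$. This field is tangent to $\M$, because $f_j(\M)\subset\M$. Its flow preserves $\M$, and we reach the same contradiction. \qed

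\subsection{Proof of Proposition \ref{containers}}

Let $\xi=(x,e)$, and let $y$ be close to $x$. The geodesic segment $\{\exp_x(te):|t|\le t_0\}$ has a unique point $\bar y$ nearest to $y$. Put $N(\xi,y)=\exp_y^{-1}\bar y$. Let $E(\xi,y)\in S_y\M$ be the parallel transport to $y$ of the unit tangent of the segment at $\bar y$. Both are smooth in $(\xi,y)$, and both are unchanged when $\xi$ slides a little along its geodesic.

If $y=x$, then $N=0$ and $E=e$ for every $e$. Hence $N$ and its first two derivatives in $e$ are $O(|xy|)$. Also, the linear map $\partial_eE:e^\perp\to E^\perp$ has singular values at least $1/2$ when $|xy|$ is small.

Let $s>0$ be a small constant, to be fixed in Step 3. \emph{In Steps 1--3, the constants do not depend on $s$.} Partition $\M$ into finitely many Borel sets $Q_i\subset B(q_i,s)$. For a bounded field $v$ and $\xi=(x,e)$ with $x\in Q_i$, define
\begin{equation}\label{supconv}
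G_v(\xi)=\max_{(y,w)}\Bigl(\langle w,E(\xi,y)\rangle-\frac{|N(\xi,y)|^2}{s}\Bigr).
\end{equation}
Here $(y,w)$ runs over the closure in $T\M$ of the graph of $v$ restricted to $B(q_i,2s)$. Taking $y=x$ shows that $\hat v\le G_v\le\sup|v|$.

\medskip\noindent\emph{Step 1: removing a Killing field.}
Let $v$ be $K_1$-admissible. For a function $G$ on $S\M$, let $b[G](x)=d\int G(x,e)\,e\,\sigma(de)$, so that $b[\hat k]=k$. Let $\Pi$ be the orthogonal projection onto the Killing fields.

For a Killing field $k$, we have $\langle k(y),E(\xi,y)\rangle=\hat k(\xi)+O(s\|k\|_2)$ in \eqref{supconv}. Thus $k\mapsto G_{v-k}+\hat k$ is $Ks$-Lipschitz into the supremum norm. For small $s$, the map
\[
k\longmapsto\Pi\,b[G_{v-k}+\hat k]=k+\Pi\,b[G_{v-k}]
\]
is a $\frac12$-contraction of the space of Killing fields. Its value at $0$ is bounded by a constant, and hence so is its fixed point $k$. Put $G=G_{v-k}$ and $b=b[G]$. Then $\Pi b=0$. The field $v-k$ is bounded by a constant and still satisfies \eqref{adm}.

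\medskip\noindent\emph{Step 2: a pointwise inequality.}
As functions of $e$, the expressions maximized in \eqref{supconv} have $C^2$ norm at most $K$. Adding a constant $\Lambda$, independent of $s$, makes each of them a support function. Hence $G(x,\cdot)+\Lambda$ is a support function. In particular, the gradient $\nabla G$ in the variable $e$ exists almost everywhere, and is bounded.

Where $\nabla G(\xi)$ exists, it equals the gradient of any maximizing expression. Let $(y,w)$ be a maximizer, and let $w^\perp$ be the component of $w$ orthogonal to $E=E(\xi,y)$. The bounds on $\partial_eE$ and $\partial_eN$ give
\begin{equation}\label{perp}
|w^\perp|\le2|\nabla G(\xi)|+K|N(\xi,y)| .
\end{equation}

Let $2t_0\le|t|\le3t_0$ and $\xi'=-\phi_t\xi$. Suppose that $\nabla G$ exists at $\xi$ and $\xi'$. Let $(y,w)$ and $(y',w')$ be maximizers at these points, with associated vectors $E,N$ and $E',N'$. Put $\theta=|N|+|N'|$.

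The feet $\bar y,\bar y'$ lie on the geodesic of $\xi$, at distance $|t|+O(s)$ from each other. So the minimizing geodesic between $y$ and $y'$ has oppositely oriented unit tangents $u$ at $y$ and $u'$ at $y'$ with
\[
|u-E|+|u'-E'|\le K\theta .
\]
By \eqref{adm} and continuity, $\langle w,u\rangle+\langle w',u'\rangle\le2$. Since $u$ and $E$ are unit vectors,
\[
\langle w,E-u\rangle\le|w^\perp|\,|E-u|+\tfrac12|w|\,|E-u|^2,
\]
and likewise at $y'$. Together with \eqref{perp}, this yields
\[
G(\xi)+G(\xi')\le2+K\theta\bigl(|\nabla G(\xi)|+|\nabla G(\xi')|\bigr)+K\theta^2-\frac{\theta^2}{2s}.
\]
Maximize over $\theta$. For small $s$, each such $t$, and almost every $\xi$, we obtain
\begin{equation}\label{pointwise}
\Phi_t(\xi):=G(\xi)+G(-\phi_t\xi)-2\le K_2s\bigl(|\nabla G(\xi)|^2+|\nabla G(-\phi_t\xi)|^2\bigr).
\end{equation}

\medskip\noindent\emph{Step 3: the mean volume radius.}
Write $G(x,e)=\bar G(x)+\hat b(x,e)+H(x,e)$, as in Lemma~\ref{urysohn}. Put
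\[
m=\int G-1,\qquad I=\|\nabla G\|_2^2,\qquad J=\|\nabla H\|_2^2 .
\]
By orthogonality of spherical harmonics, $I\le\|b\|_2^2+J$ and $\|H\|_2^2\le J$.

The invariance of the Liouville measure and \eqref{pointwise} give $\int\Phi_t=2m$ and $\int\Phi_t^+\le2K_2sI$. Hence
\[
\int|\Phi_t|\le2S,\qquad\text{where }S=2K_2sI-m .
\]
In particular $S\ge0$. Since $\Phi_t$ is bounded, $\|\Phi_t\|_2^2\le KS$. Next,
\[
\Phi_t(\xi)-\Phi_{-t}(-\xi)=\bigl(G(\xi)-G(-\xi)\bigr)-\bigl(G(\phi_t\xi)-G(-\phi_t\xi)\bigr).
\]
The right side equals $2(\hat b(\xi)-\hat b(\phi_t\xi))$ plus four terms, each of $L^2$ norm $\|H\|_2$. As $\Pi b=0$, inequality \eqref{korn} gives $\|b\|_2^2\le K(S+J)$. Therefore $I\le K_3(S+J)$.

If $2K_2K_3s\le1$, it follows that
\[
m=2K_2sI-S\le2K_2K_3sJ .
\]
The set $W_x(G+2\eps)$ contains $v(x)-k(x)$, so Lemma~\ref{urysohn} applies on each fibre. Integrating over $x$, we get
\begin{equation}\label{meanradius}
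\int_\M\varrho_x(G+2\eps)\,dx\le1+2\eps+m-\kappa J\le1+2\eps ,
\end{equation}
provided $s$ is small enough. We fix such an $s$. It depends only on $\M$ and $K_1$.

\medskip\noindent\emph{Step 4: counting.}
Cover the part of $S\M$ above $B(q_i,s)$ by finitely many small flow boxes
\[
\{\phi_t(\iota(z)):|t|\le t_1,\ z\in[-1,1]^{2d-2}\},
\]
lying above $B(q_i,2s)$, where the maps $\iota$ are smooth. On each box, $\hat k$ and the expressions in \eqref{supconv} depend only on $z$, and have bounded $C^2$ norm. Thus, above $Q_i$, the function $G+\hat k+K|z|^2$ is the restriction of a convex function of $z$. This convex function is bounded and Lipschitz, uniformly in $v$.

By Theorem~\ref{bron} in dimension $2d-2$, the set of functions $G+\hat k$ arising from admissible fields contains an $\eps$-net, for the supremum norm, of cardinality at most $\exp(K\eps^{-(d-1)})$. Add $2\eps$ to each member of this net, and call the resulting family $\mathcal F_\eps$.

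Adding $\hat k$ only translates the sets $W_x$, so (a) follows from \eqref{meanradius}. For (b), choose $F\in\mathcal F_\eps$ with $F\ge G+\hat k+\eps$. If $|xy|\le s$, the pair $(y,v(y)-k(y))$ is a competitor in the maximum defining $G(x,e)$. Hence
\[
\langle P_{yx}v(y),e\rangle\le G(x,e)+\hat k(x,e)+K|xy|,
\]
and (b) follows. \qed

\subsection{Proof of Proposition \ref{packing}}

In this subsection $C_1\ge0$, the constants $K,\kappa$ do not depend on $C_1$, and $\lambda$ is large in terms of $C_1$. Note that $r$ is smaller than any negative power of $\tau$.

\subsubsection{Opposite directions}
Let $\ell$ be the diameter of $\M$. Define the Lipschitz function
\[
\Delta(\xi,\xi')=\min_{|t|\le\ell}\dist(\phi_t\xi,-\xi').
\]
It satisfies $\Delta(-\xi,-\xi')=\Delta(\xi,\xi')$.

Let $0<\theta\le1$. The times at which a geodesic of bounded length is within $\theta$ of a given point are covered by $O(1)$ intervals of length $O(\theta)$. So the $\theta$-neighbourhood of an orbit segment of bounded length meets each fibre of $S\M$ in a set of measure $O(\theta^{d-1})$. Its projection to $\M$ is covered by $O(1/\theta)$ balls of radius $2\theta$.

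If $\Delta(\xi,\xi')\le\theta$ or $\Delta(\xi',\xi)\le\theta$, then $\xi'$ is within $K\theta$ of $\phi_{[-\ell,\ell]}(-\xi)$. Hence, for $h\le\theta\le1$ and all $\xi,x$,
\begin{align}
\sigma\{e:\Delta(\xi,(x,e))\le\theta\}&\le K\theta^{d-1},\label{tube1}\\
\sum_{c\in\mathcal P}\sigma\{e:\Delta((c,e),\xi)\le\theta\}&\le Kh^{-d}\theta^{2d-2}.\label{tube2}
\end{align}

\begin{lem}\label{conflict}
Let $1\le t\le\tau/10$. Let $p=\exp_x(le)$ and $q=\exp_y(l'e')$, where $e,e'$ are unit vectors and $0\le l,l'\le r+th$. If $\bigl||pq|-|xy|\bigr|>2r$, then
\[
l,l'>r-th\qquad\text{and}\qquad\Delta\bigl((x,e),(y,e')\bigr)\le K\sqrt{t/\tau}.
\]
\end{lem}

\begin{proof}
The triangle inequality gives $l+l'>2r$, whence the first claim. Put $\theta=\sqrt{t/\tau}$. We use the following consequence of the parallelogram law. If two Euclidean vectors have length at most $r+th$, and their difference has length at least $2r-2th$, then their directions are opposite up to $O(\theta)$.

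If $|xy|\le10r$, normal coordinates and \eqref{normal} give $|le-l'P_{yx}e'|\ge2r-O(r^2)$. So $(x,e)$ is within $O(\theta)$ of $(y,-e')$.

Suppose next that $|xy|\ge r$ and $|pq|>|xy|+2r$. Let $\zeta\in S_x\M$ be the initial vector of a minimizing geodesic from $x$ to $y$, and let $z$ be its point at distance $r$ from $x$. From $|pq|\le|pz|+|xy|-r+l'$ we get $|pz|\ge2r-th$. So $(x,e)$ is within $O(\theta)$ of $-\zeta$. In the same way, $(y,e')$ is within $O(\theta)$ of $\phi_{|xy|}\zeta$. The claim follows, since $\phi_{-|xy|}(-\zeta)=-\phi_{|xy|}\zeta$.

In the remaining case, $|xy|>10r$ and $|xy|>|pq|+2r$. Then $|pq|\ge r$, and we apply the previous case with $(x,y)$ and $(p,q)$ exchanged. The unit vectors from $p$ to $x$ and from $q$ to $y$ are within $O(r)$ of $(x,-e)$ and $(y,-e')$, which gives the claim.
\end{proof}

The next lemma provides directions in which long displacements never interfere with each other. It is false on the circle.

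\begin{lem}\label{orient}
There are a compact set $\Omega\subset S\M$ and $\beta>0$ such that every fibre of $\Omega$ has $\sigma$-measure at least $\beta$, and $\Delta\ge\beta$ on $\Omega\times\Omega$.
\end{lem}

\begin{proof}
Let $\Sigma$ be a finite union of compact $(2d-2)$-discs transverse to the flow, with $S\M=\phi_{[-1,1]}\Sigma$. For small $\delta>0$, let $Z$ be a maximal $\delta$-separated subset of $\Sigma$. For $\zeta\in Z$, let $T_\zeta$ be the closed $K\delta$-neighbourhood of $\phi_{[-1,1]}\zeta$. Here $K$ is chosen, independently of $\delta$, so that every ball of radius $2\delta$ in $S\M$ lies in some $T_\zeta$.

Join $\zeta$ and $\zeta'$ when $\phi_{[-\ell,\ell]}T_\zeta$ meets $-T_{\zeta'}$. This relation is symmetric. It implies that $\zeta'$ is within $O(\delta)$ of $\phi_{[-\ell-2,\ell+2]}(-\zeta)$. By transversality, the points of $\Sigma$ with this property are covered by $O(1)$ sets of diameter $O(\delta)$. So the degrees of the graph are bounded independently of $\delta$.

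The equality $\phi_t\xi=-\xi$ is impossible, as it would imply $\phi_{t/2}\xi=-\phi_{t/2}\xi$. By compactness, the graph has no loops when $\delta$ is small.

Mark the vertices independently with probability $1/2$, and keep the marked vertices that have no marked neighbour. Fix $x\in\M$, and consider the vertices $\zeta$ for which $T_\zeta$ contains a ball of radius $2\delta$ centred on $S_x\M$. These tubes cover $S_x\M$, and each meets it in measure $O(\delta^{d-1})$. So there are at least $\kappa\delta^{1-d}$ such vertices, and we can choose a fixed proportion of them with disjoint closed neighbourhoods in the graph. The probability that none is kept is at most $\exp(-\kappa\delta^{1-d})$.

Since $d\ge2$, for small $\delta$ there is an outcome in which such a vertex is kept for each of the $O(\delta^{-d})$ points $x$ of a $\delta$-net of $\M$. Let $\Omega$ be the union of the kept tubes. Each fibre of $\Omega$ contains a cap of radius $\delta$. No two kept vertices are joined, so $\Delta$ does not vanish on the compact set $\Omega\times\Omega$.
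\end{proof}

\subsubsection{Patches and witnesses}
Put $L=\lceil(\ln\tau)^2\rceil$. A \emph{patch} is a triple $A=(c,c',p)$, where $c,c'\in\mathcal P$ and $p=\exp_c(le)$, with $l>r$ and $\xi_A:=(c,e)\in\Omega$. We require its \emph{height}
\[
t_A=1+\frac{l-r+|cc'|}{h}
\]
to be at most $2L^2$. We write $c_A,c'_A,p_A$ for its entries, and call $c_A$ its \emph{base}.

The patch \emph{serves} the centres $y$ with $|yc|\le|cc'|$; these will be sent to $p$. For such $y$ we have $|yp|\le r+t_Ah$, and the unit vector from $y$ to $p$ is within $Kt_A/\tau$ of $\xi_A$.

The \emph{shadow} of $A$ at a centre $x$ is
\[
U(A,x)=\bigl\{\exp_x(l'e'):r-t_Ah\le l'\le r,\ \Delta(\xi_A,(x,e'))\le K_4\sqrt{t_A/\tau}\bigr\}.
\]
For a large enough constant $K_4$, Lemmas~\ref{conflict} and~\ref{orient} give two properties.
\begin{enumerate}
\item[(S1)] If $A$ serves $y$ and $q\in B(x,r)\setminus U(A,x)$, then $\bigl||p_Aq|-|yx|\bigr|\le2r$.
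\item[(S2)] If $A$ serves $y$ and $A'$ serves $y'$, then $\bigl||p_Ap_{A'}|-|yy'|\bigr|\le2r$.
\end{enumerate}

For two patches, put $U(A',A)=U(A',c_A)\cup U(A',c'_A)$. The \emph{region} of $A$ is
\[
R_A=B(c,r)\cup B(c',r)\cup\{\exp_c(l'e'):(c,e')\in\Omega,\ r<l'<l\}.
\]
It lies in $B(c,2r)$. For the measure $\lambda\Vol$, the first ball has mass $\tau+o(1)$. Outside this ball, the second and third sets have masses at least $\kappa|cc'|/h$ and $\kappa(l-r)/h$ respectively. Thus, for a constant $\kappa_0>0$,
\begin{equation}\label{region}
\lambda\Vol(R_A)\ge\tau+\kappa_0t_A-K .
\end{equation}

A \emph{witness} is a finite family $\mathcal W$ of patches, with bases more than $10r$ apart, such that
\[
p_A\in\eta\quad\text{and}\quad(\eta\cap R_A)\setminus\{p_A\}\subset\bigcup_{A'\in\mathcal W}U(A',A)\qquad(A\in\mathcal W).
\]
It is \emph{rooted at $A_0$} if it has a spanning tree directed towards $A_0$ whose edges $A'\to A$ can be marked by distinct points of the respective sets $(\eta\cap U(A',A))\setminus\{p_A\}$.

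Every member $A_0$ of a witness is the root of a rooted witness contained in it. Indeed, for each $A$ and each point of $(\eta\cap R_A)\setminus\{p_A\}$, choose one patch $A'$ such that $U(A',A)$ contains the point. The patches reached from $A_0$ by following these choices form a witness. A breadth-first search provides the tree. Its marks are distinct, because only one patch was chosen for each point.

Finally, call a centre \emph{deep} if no point of $\eta$ lies at distance less than $r-Lh$ from it.

\begin{lem}\label{good}
If $C_1$ is large enough, the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] For every deep centre $x$, the ball $B(x,r)$ contains at most $L^2$ points of $\eta$. Moreover, $\eta$ has a point $\exp_x(le)$ with $(x,e)\in\Omega$ and $r<l\le r+L^2h$, and no deep centre $y$ satisfies $L^2h<|xy|\le10r$.
\item[(ii)] Every rooted witness with at most $L^4$ patches has at most $L$ patches, and its root has height at most $L$.
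\end{enumerate}
\end{lem}

\begin{proof}
The packing has $O(h^{-d})$ centres, and
\begin{equation}\label{count}
h^{-d}e^{-\tau}=a\,e^{-C_1}\tau^{d-1}.
\end{equation}

(i) The expected number of deep centres is at most $K\tau^{d-1}e^{dL}$. Condition on $x$ being deep. The number of points in $B(x,r)$ is then Poisson with mean $O(L)$, so it exceeds $L^2$ with probability at most $e^{-L^2}$. The sector in the statement is empty with probability at most $e^{-\kappa L^2}$. There are $O(\tau^d)$ centres $y$ with $L^2h<|xy|\le10r$. For each of them, $B(y,r-Lh)\setminus B(x,r-Lh)$ has mass at least $\kappa L^2$. So (i) fails with probability at most $K\tau^{2d-1}e^{dL-\kappa L^2}$, which tends to zero.

(ii) Define a measure on patches by
\[
\nu(dA)=e^{-\tau-\kappa_0t_A}\,\lambda\Vol(dp),
\]
with counting measure in $c$ and $c'$. In the coordinates $p=\exp_c((r+jh)e)$, we have $\lambda\Vol(dp)\le K\,dj\,\sigma(de)$. For an integer $k\ge1$, there are $O(k^d)$ centres within $kh$ of $c$. So the patches with base $c$, direction in $de$ and height in $[k,k+1)$ have $\nu$-measure at most $Kk^{d+1}e^{-\tau-\kappa_0k}\sigma(de)$. By \eqref{count},
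\begin{equation}\label{root}
\nu\{t_A\ge k\}\le K\tau^{d-1}e^{-\kappa_0k/2}.
\end{equation}

Put $u(A',A)=\lambda\Vol U(A',A)$. Polar coordinates give
\[
u(A',A)\le Kt_{A'}\sum_{x\in\{c_A,c'_A\}}\sigma\bigl\{e:\Delta(\xi_{A'},(x,e))\le K_4\sqrt{t_{A'}/\tau}\bigr\}.
\]
By \eqref{tube1}, and since $d\ge2$, we have $u(A',A)\le\tau^{-1/3}\le L^{-4}$. By Fubini's theorem, \eqref{tube2} and \eqref{count}, uniformly in $A$,
\begin{equation}\label{edge}
\int u(A',A)\,\nu(dA')\le K\sum_{k\ge1}k^{d+2}e^{-\tau-\kappa_0k}\,h^{-d}\Bigl(\frac k\tau\Bigr)^{d-1}\le Ke^{-C_1}.
\end{equation}
The powers of $\tau$ cancel exactly in this estimate.

Let $m\le L^4$. We count rooted witnesses with $m$ patches using the multivariate Mecke formula \cite[Theorem 4.4]{LP}. It states that the expectation of a sum over tuples of distinct points of $\eta$ is the integral, against the product intensity, of the expected summand with these points added to $\eta$. Apply it to the $m$ points $p_A$ and the $m-1$ marks.

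The other points of $\eta$ must avoid the sets $R_A\setminus\bigcup_{A'}U(A',A)$, which are disjoint. The shadows remove mass at most $1$ from each region. By \eqref{region}, the probability of avoiding these sets is at most $\prod_AKe^{-\tau-\kappa_0t_A}$. Integrating the mark of an edge $A'\to A$ gives a factor $u(A',A)$.

Now integrate the patches from the leaves to the root, using \eqref{edge} and then \eqref{root}. There are $m^{m-1}$ rooted labelled trees. So the expected number of rooted witnesses with $m$ patches and root of height at least $k$ is at most
\[
\frac{m^{m-1}}{m!}\,K^m\bigl(Ke^{-C_1}\bigr)^{m-1}\tau^{d-1}e^{-\kappa_0k/2}\le K2^{-m}\tau^{d-1}e^{-\kappa_0k/2},
\]
if $C_1$ is large enough. Sum this bound over $L<m\le L^4$ with $k=1$, and over $m\le L^4$ with $k=L$. Both sums tend to zero.
\end{proof}

\subsubsection{Construction of the map}
We work on the event of Lemma~\ref{good}. Starting from the empty family, we build a witness $\mathcal W$ that satisfies the following property at every step.
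\begin{enumerate}
\item[$(*)$] Every patch of $\mathcal W$ has a deep base, has height at most $L$, and belongs to a witness contained in $\mathcal W$ with at most $L$ patches.
\end{enumerate}
We call such a small witness a \emph{support} of the patch.

Call a centre $x$ \emph{stranded} if no patch of $\mathcal W$ serves it and
\[
\eta\cap B(x,r)\subset\bigcup_{A\in\mathcal W}U(A,x).
\]
Suppose that $x$ is stranded. By $(*)$ it is deep. There are two cases.

If $|xc_A|\le10r$ for some $A\in\mathcal W$, then $|xc_A|\le L^2h$ by (i). Replace $A$ by $A^*=(c_A,x,p_A)$. Since $A$ did not serve $x$, the height increases, and the shadows and the set of served centres can only grow.

Otherwise, add the patch $A^*=(x,x,p)$. Here $p=\exp_x(le)$ is a point of $\eta$ with $(x,e)\in\Omega$ and $l>r$, chosen with $l$ minimal. By (i), it exists and $l\le r+L^2h$.

In both cases $t_{A^*}\le L+L^2\le2L^2$. The new family is a witness, because $x$ was stranded and no shadow has shrunk.

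We check $(*)$. For each of the at most $L^2$ points of $\eta\cap B(x,r)$, take the support of an old patch whose shadow at $x$ contains it. Add $A^*$ and, in the first case, the support of $A$. Replace $A$ by $A^*$ wherever it occurs. The result is a witness containing $A^*$, with at most $L^3+L+1$ patches. It remains a witness if we add, with the same replacement, the old support of any one other patch.

So every patch of the new family lies in a witness with at most $L^4$ patches. It is then the root of a rooted witness of at most that size, contained in the family. Now (ii) restores $(*)$.

Each step increases the number of served centres, so the procedure stops, and then no centre is stranded. If a centre $x$ is served by $A\in\mathcal W$, set $f(x)=p_A$. If it is not served, let $f(x)$ be a point of $\eta\cap B(x,r)$ lying in none of the shadows $U(A,x)$, $A\in\mathcal W$.

Every centre moves by at most $r+Lh\le3r/2$. The distance between two centres changes by at most $2r$. This follows from the triangle inequality if neither is served, from (S1) if exactly one is, and from (S2) if both are. \qed

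\subsection{Proof of Theorem \ref{main}}

\subsubsection{The upper bound}
Apply Proposition~\ref{packing} to $\eta_-$, and suppose that $\eta_-\subset\X_n$. Then
\[
\mathcal R=\{(x,f(c)):c\in\mathcal P,\ |xc|\le2h\}\cup\{(p,p):p\in\X_n\}
\]
is a correspondence between $\M$ and $\X_n$. Two pairs of the first kind contribute at most $2r+4h$ to its distortion. One pair of each kind contributes at most $|xf(c)|\le2r$, and two pairs of the second kind contribute zero. So $d_{GH}(\X_n,\M)\le r+2h$ with probability tending to one. Finally,
\[
an(r+2h)^d=\ln n+C_1+2d+o(1).
\]

\subsubsection{The lower bound}
Define $r$ by $anr^d=\ln n-C$. Put $\tau=a\lambda_+r^d=\ln n-C+o(1)$ and $\eps=1/\tau$. The constants below do not depend on $C$.

Suppose that $d_{GH}(\X_n,\M)<r$ and $\X_n\subset\eta_+$. Then there is a Borel map $f:\M\to\eta_+$ with $\dis f\le2r$. By Lemma~\ref{rigid}, after precomposing with an isometry we may write $f(y)=\exp_y(rv_0(y))$, with $|v_0|\le2K_0$. By \eqref{variation}, the field $v=v_0/(1+Kr)$ is $2K_0$-admissible.

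Take the container $F\in\mathcal F_\eps$ given by Proposition~\ref{containers}(b). Let $x\in\M$ and $y=\exp_x(rz)$, with $|z|\le1$. Since $r=o(\eps)$, formula \eqref{normal} shows that $r^{-1}\exp_x^{-1}f(y)\in z+W_x(F)$. Consequently,
\begin{equation}\label{cover}
\eta_+\cap\exp_x\bigl(r(z+W_x(F))\bigr)\ne\emptyset\qquad(x\in\M,\ z\in T_x\M,\ |z|\le1).
\end{equation}
We now bound the probability of \eqref{cover} for a fixed $F\in\mathcal F_\eps$.

Fix $x$, and write $\varrho_x=\varrho_x(F)$. The set $W_x(F)$ lies in a ball of constant radius $K_5\ge1$ centred at the origin. Let $W=W_x(F)$ if $\varrho_x\ge\frac12$. Otherwise let $W$ be a convex subset of this ball that contains $W_x(F)$ and has volume radius $\frac12$. Put
\[
\psi(x)=\exp\bigl(-\tau\max(\varrho_x,\tfrac12)^d\bigr),
\]
and let $V_z$ be the event that $\eta_+$ misses $\exp_x(r(z+W))$.

By considering the chords of $W$ parallel to $z$, we see that
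\[
\Vol\bigl((W+z)\setminus W\bigr)\ge\frac{|z|}{2K_5}\Vol(W)\qquad(|z|\le2).
\]
Hence, uniformly in $F$, $x$ and $|z|,|z'|\le1$,
\[
\PP(V_z)=(1+o(1))\psi(x),\qquad\PP(V_z\cap V_{z'})\le2\psi(x)e^{-\kappa\tau|z-z'|}.
\]
Let $z$ run over the points of a cubic lattice of mesh $K_6/\tau$ in the unit ball. Choose $K_6$ so that $\sum_{j\in\mathbb Z^d\setminus\{0\}}e^{-\kappa K_6|j|}\le1/4$. Bonferroni's inequality gives
\begin{equation}\label{local}
\PP\Bigl(\bigcup_zV_z\Bigr)\ge\kappa\tau^d\psi(x).
\end{equation}

We claim that
\begin{equation}\label{jensen}
\int_\M\psi(x)\,dx\ge\kappa e^{-\tau}.
\end{equation}
Put $g(x)=\tau(1-\varrho_x)+3$. By Proposition~\ref{containers}(a), $\int g\ge1$. So it suffices to show that $e^\tau\psi\ge\kappa g$ pointwise. This is trivial if $g(x)\le0$. If $1\le\varrho_x\le1+3/\tau$, then $g(x)\le3$ and $e^\tau\psi(x)\ge e^{-4d}$. If $\varrho_x<1$, then $\max(\varrho_x,\frac12)^d\le(1+\varrho_x)/2$, so $e^\tau\psi(x)\ge e^{(g(x)-3)/2}\ge\kappa g(x)$. This proves \eqref{jensen}.

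Partition $\M$ into the Voronoi cells of a maximal $r$-packing. In each cell choose a point at which $\psi$ is at least its mean over the cell. These points can be divided into a bounded number of classes, each with mutual distances greater than $2(K_5+1)r$. By \eqref{jensen}, one class satisfies $\sum\psi(x)\ge\kappa r^{-d}e^{-\tau}$.

For the points of this class, the events in \eqref{local} are independent, and \eqref{cover} excludes all of them. So \eqref{cover} has probability at most
\[
\exp\bigl(-\kappa r^{-d}\tau^de^{-\tau}\bigr)\le\exp\bigl(-\kappa e^{C}\tau^{d-1}\bigr),
\]
where we used $r^{-d}\tau=a\lambda_+$.The family $\mathcal F_\eps$ has at most $\exp(K\tau^{d-1})$ members. Choose $C$ so that $\kappa e^C\ge K+2$ and $C>C_1+2d$. A union bound and \eqref{poisson} give the second assertion of the theorem. With the upper bound, this gives the first. \qed

\subsection{Proof of Corollary \ref{ratio}}
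By Theorems~\ref{main} and~\ref{known}(i),
\[
\Bigl(\frac{d_{GH}(\X_n,\M)}{d_H(\X_n,\M)}\Bigr)^d=\frac{\ln n+O_\PP(1)}{\ln n+(d-1)\ln\ln n+O_\PP(1)}.
\]
Taking $d$-th roots gives the expansion. Any limit law of $an\,d_{GH}(\X_n,\M)^d-b_n$ is supported in an interval of length $2C$, so it is not of Gumbel type. \qed

\subsection{Proof of Theorem \ref{first}}
We have
\[
d_{GH}(\X_n,\Y_n)\le d_H(\X_n,\Y_n)\le\max\bigl(d_H(\X_n,\M),d_H(\Y_n,\M)\bigr).
\]
A Euclidean distance is at most the geodesic one. So in both cases Theorem~\ref{known}(ii) bounds the right side by $(1+o(1))r_n$ almost surely.

For the lower bound, fix $0<\gamma<1/2$ and let $r^d=(1-\gamma)r_n^d$. By the Borel--Cantelli lemma, it suffices to show that the probabilities of the events $d_{GH}(\X_n,\Y_n)<r$ are summable.

On this event there is a Borel map $\Y_n\to\X_n$ of distortion at most $2r$. Precompose it with a Borel retraction $\M\to\Y_n$ that moves points by at most $2r_n$, and apply Lemma~\ref{rigid}. This shows that the map is within $Kr$ of an isometry $\Psi$ of $\M$. The isometries form a compact Lie group acting smoothly. After increasing $K$, we may therefore take $\Psi$ in a deterministic $r$-net of this group, of cardinality at most $r^{-K}$. Put $Y=\Psi(\Y_n)$. We obtain a map $f:Y\to\X_n$ of distortion at most $2r$ that moves points by at most $Kr$.

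Let $\delta>0$ be small; below, $K$ does not depend on $\delta$. Use normal coordinates centred at a minimum point of the density, and write $f(x)=x+rv(x)$, with $|v|\le K$. Choose a small cube $Q_0$ centred at the origin with two properties. Near $Q_0$, the density in coordinates is at most $(1+\delta)\rho_0$. For distinct $x,y\in Q_0$, the distance is smooth at $(x,y)$, and its gradient in $x$ is within $\delta$ of $e_{xy}=(x-y)/|x-y|$. Then, for all large $n$,
\begin{equation}\label{width}
|\langle v(x)-v(y),e_{xy}\rangle|\le2+K\delta
\end{equation}
for all $x,y\in Y\cap Q_0$ whose distance exceeds any prescribed positive constant.

Divide the ball of radius $K$ into $m=m(\delta)$ Borel pieces of diameter at most $\delta$. For a cube $Q\subset Q_0$, let $V(Q)$ be the union of the pieces that meet $v(Y\cap Q)$. Subdivide each cube into $\lceil1/\delta\rceil^d$ equal children. Starting from $Q_0$, pass to a child with a strictly smaller set $V$ as long as there is one. After at most $m$ steps we reach a cube $Q$ all of whose children $Q'$ satisfy $V(Q')=V(Q)$.

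Let $w\ne w'$ belong to $V(Q)$, and put $e=(w-w')/|w-w'|$. Move from the centre of $Q$ by a quarter of its side in the directions $e$ and $-e$, and take children containing the two points reached. These children contain points $x,y\in Y$, respectively, with $|v(x)-w|\le\delta$ and $|v(y)-w'|\le\delta$. We have $|e_{xy}-e|\le K\delta$, and $|x-y|$ is bounded below independently of $n$. So \eqref{width} gives $|w-w'|\le2+K\delta$. By the isodiametric inequality,
\[
\Vol V(Q)\le(1+K\delta)\omega_d .
\]
Moreover, $x+rV(Q)$ contains a sample point for every $x\in Y\cap Q$.

Now fix a possible value of the triple $(\Psi,Q,V(Q))$. Since $d_H(Y,\M)\le2r_n$, at least $\kappa r^{-d}$ of the sets $x+rV(Q)$, $x\in Y\cap Q$, are pairwise disjoint, where $\kappa$ may depend on $\delta$. If $\delta$ is small in terms of $\gamma$, the mean number of points of $\eta_+$ in each is at most $(1-\gamma/2)\ln n$. So, for large $n$, they all meet $\eta_+$ with probability at most
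\[
\exp\bigl(-\kappa r^{-d}n^{-1+\gamma/2}\bigr)\le\exp(-n^{\gamma/3}).
\]
There are only polynomially many triples. Together with \eqref{poisson}, this proves summability.

Finally, a maximal $\eps_n$-packing is within Hausdorff distance $2\eps_n$ of $\M$, so it satisfies the hypothesis when $\eps_n\le r_n/2$. An independent sample satisfies it almost surely by Theorem~\ref{known}(ii), and we condition on that sample. \qed

\end{document}
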